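# The Price of Adaptation in Fixed-Budget Best Arm Identification in Almost Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Tan showed that the best of $K$ arms in a $d$-dimensional linear bandit can be identified with error probability $\exp(-\Omega(T/(H\log d)))$, where $T$ is the budget and the hardness $H$ involves only the top $d$ arms. The factor $\log d$ is the price of not knowing $H$, and $K$ does not enter the exponent. We prove that this guarantee does not survive any relative error in the model. Suppose that each mean reward is within $\rho$ times its own gap of a linear prediction. For every $\rho>0$, the price is $(2+o(1))(K/d+\ln d)$, and an algorithm that ignores the arm vectors attains it. We also determine the transition between the two prices. If $\rho\le 1/(32\sqrt d)$ and $H$ is known within a factor $\gamma$, the price is, up to absolute constants,
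$$1+\ln\min\{\gamma,d\}+\min\Big\{\frac Kd,\ \frac{\ln\gamma}{\ln(1/(\rho\sqrt d))}\Big\}.$$
The lower bound places mutually unbiased bases at geometrically growing scales. The upper bound is achieved by an efficient algorithm built from G-optimal designs.

## 1 Introduction

In fixed-budget best arm identification, an agent draws $T$ noisy rewards from $K$ arms and then names the arm it believes to be best. In a linear bandit, the means are a linear function of known vectors in $\mathbb R^d$, so one arm carries information about the others.

Yang and Tan [1] determined the worst-case value of this structure. Their parameter-free algorithm OD-LinBAI has error probability $\exp(-\Omega(T/(H\log d)))$, where $H=\sum_{i\le d}\Delta_i^{-2}$ counts only the top $d$ gaps. They proved that the factor $\log d$, the *price of adaptation* to an unknown $H$, is necessary.

We ask how far the assumption of exact linearity can be weakened. We allow the linear model to misjudge the gap of each arm by a known fraction $\rho$ of that gap. Such a model still has the right best arm, the right optimal value and almost the right hardness. Its large errors occur only at very bad arms, which contribute little or nothing to $H$. One might therefore expect the optimal error exponent to be continuous at $\rho=0$. We show that it is not.

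**Main contributions.**

(i) For every $\rho>0$, the price of adaptation is $(2+o(1))(K/d+\ln d)$ (Theorem 4). In particular, it is unbounded in dimension two. To first order, the arm vectors are of no use in the minimax sense. This holds even if the linear model ranks all arms correctly.

(ii) For $\rho\le1/(32\sqrt d)$, we prove a lower bound for agents that know $H$ within a factor $\gamma$ (Theorem 3). It holds at every budget.

(iii) We give an efficient algorithm whose exponent matches this lower bound up to an absolute constant, simultaneously in $K$, $d$, $\rho$ and $\gamma$ (Theorem 2). Its price is constant when $H$ is known. The loss in (i) thus arises only when model error and unknown hardness occur together.

**Related work.** For unstructured bandits, the standard algorithms are Successive Rejects [2] and Sequential Halving [3], and Carpentier and Locatelli [4] proved that their logarithmic price is necessary. Komiyama et al. [5] and Degenne [6] study such prices for general benchmarks. Our Lemma 4 is a finite-budget form of Degenne's change of measure. Goldberger [7] uses geometrically separated means and alternatives that lift one arm far above the rest. The same device gives the sharp constant in Theorem 4.

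Other fixed-budget algorithms for linear models appear in [8, 9, 10]. Balagopalan et al. [11] convert fixed-confidence algorithms into fixed-budget ones, losing a factor logarithmic in $T$.

Misspecification is usually measured by a uniform bound on the model error [9, 12, 13, 14]. Lattimore et al. [12] showed that extrapolation amplifies such an error by $\sqrt d$. Réda et al. [14] showed that, at fixed confidence, the features help only if the size of the error is known. Our $\rho$ is known and arbitrarily small.

The relative model used here is the *gap-adjusted misspecification* of Liu et al. [15, 16]. They proved that $\sqrt T$ regret survives when $\rho=O(1/\sqrt d)$, and our screening stage borrows the contraction idea behind their phased elimination. We know of no earlier fixed-budget bounds for this model.

## 2 Problem setup and preliminaries

**Instances and hardness.** The known arm vectors $a(1),\dots,a(K)$ span $\mathbb R^d$, where $2\le d\le K$. In an instance $\nu$, the $k$-th pull of arm $i$ returns $p(i)+\eta_{i,k}$. The variables $\eta_{i,k}$ are independent, centered and 1-subgaussian. The best arm $i^*$ is unique, and $\Delta(i)=p(i^*)-p(i)$. We write $\delta_T(\nu)$ for the probability that an algorithm with budget $T$ fails to output $i^*$.

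Sort the positive gaps as $\Delta_2\le\dots\le\Delta_K$ and put $\Delta_1=\Delta_2$. The hardness, called $H_{1,\mathrm{lin}}$ in [1], is
$$H=H(\nu)=\sum_{i=1}^d\Delta_i^{-2}.$$
In particular, $\Delta_d\ge\sqrt{d/H}$.

**Almost linear instances.** For $0\le\rho<1$, an instance is *$\rho$-linear* if some $\theta\in\mathbb R^d$ satisfies
$$|p(i)-\langle\theta,a(i)\rangle|\le\rho\,\Delta(i)\qquad\text{for all }i.$$
For $h>0$ and $1\le\gamma\le\infty$, let $\mathcal E_\rho(h,\gamma)$ be the set of $\rho$-linear instances on the given arms with $h/\gamma\le H\le h$.

**Price of adaptation.** Let $P(K,d,\rho,\gamma)$ be the infimum of all $P>0$ with the following property. For every set of arm vectors and every $h$, some algorithm satisfies
$$\liminf_{T\to\infty}\frac1T\ln\frac1{\delta_T(\nu)}\ge\frac1{P\,H(\nu)}\qquad\text{for all }\nu\in\mathcal E_\rho(h,\gamma).$$
The algorithm may depend on the arm vectors, $T$, $\rho$, $h$ and $\gamma$. In this notation, the price found in [1] is $P(K,d,0,\infty)=\Theta(\log d)$.

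**Tools.** We use two published results.

**Theorem 1** (Kiefer and Wolfowitz [17]). *Every nonempty set $A$ of arms has a G-optimal design. This is a distribution $\pi$ on $A$ such that $V=\sum_k\pi(k)a(k)a(k)^\top$ has range $\operatorname{span}\{a(i):i\in A\}$ and $a(i)^\top V^{+}a(i)\le d$ for all $i\in A$. Here $V^+$ is the pseudoinverse.*

**Proposition 1** ([1, Theorem 2], applied to standard basis vectors). *On $k\ge2$ unstructured arms with budget $B>3k$, the version of Sequential Halving in [1] errs with probability at most*
$$(4+3\log_2k)\exp\Big(-\frac{B-3k}{32\lceil\log_2k\rceil\sum_{i\le k}\Delta_i^{-2}}\Big).$$

## 3 Algorithm

OD-LinBAI uses one G-optimal design to discard all but $O(d)$ arms. When $\rho>0$, the resulting estimates may be biased by about $\rho\sqrt d$ times the largest active gap. Algorithm 1 therefore repeats this step at decreasing tolerances. Since the right tolerance depends on the unknown $H$, it saves a shortlist at each plausible tolerance.

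Assume $\rho\le1/(32\sqrt d)$ and $\gamma<\infty$. Define
$$\tau=16\rho\sqrt d\le\tfrac12,\qquad D_-=\sqrt{d/h},\qquad D_+=\sqrt{\gamma d/h},$$
$$E_0=\sqrt{\gamma K/h},\qquad E_r=\tau E_{r-1}.$$
Let $R$ be the first $r\ge1$ with $E_r\le D_-/4$. Call a phase $r\in\{1,\dots,R\}$ *fine* if $E_r\le D_+/4$, and *coarse* otherwise. Let $L$ be the number of fine phases, and set
$$J=1+\lceil\log_2\min\{\gamma,d\}\rceil,\qquad n=\Big\lfloor\frac{T-K(R+2)}{2\min\{L,K/d\}+J+3}\Big\rfloor.\tag{1}$$

A *race with parameter $\beta$* is the following form of successive elimination [18]. In round $t=1,2,\dots$, pull each remaining arm once. Then drop every arm whose empirical mean is more than $2\sqrt{\beta/t}$ below the largest one. The race finishes when one arm remains, and it is abandoned if it would need more than $n$ pulls.

**Algorithm 1** (multi-scale optimal design). Every phase, stage and race uses fresh samples.

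1. **Screening.** If $L>K/d$, set $S=[K]$ and go to stage 2. Otherwise set $S=\emptyset$ and $A_{-1}=[K]$, and do the following for $r=0,\dots,R$.
   - If $r=0$, pull every arm $\lceil n/K\rceil$ times and let $\hat p_0$ be the empirical means.
   - If $r\ge1$, put $m_r=n$ in a fine phase and $m_r=n(D_+/(4E_r))^2$ in a coarse one. Find a G-optimal design $\pi$ on $A_{r-1}$, with matrix $V$. Pull each arm $k$ in its support $\lceil m_r\pi(k)\rceil$ times, obtaining the average $\bar X(k)$. Set
   $$\hat p_r(i)=a(i)^\top V^+\sum_k\pi(k)a(k)\bar X(k).$$
   - Let $A_r=\{i\in A_{r-1}:\hat p_r(i)\ge\max_{k\in A_{r-1}}\hat p_r(k)-2E_r\}$.
   - If phase $r$ is fine, add to $S$ the $d$ arms of $A_{r-1}$ with the largest estimates (all of them if there are fewer).
2. **Merging.** Pull each arm of $S$ exactly $\lceil n/d\rceil$ times. Let $S'$ consist of the $\min\{d,|S|\}$ arms with the largest empirical means. If $|S'|=1$, output its arm.
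3. **Selection.** If $\gamma\ge d$, run Sequential Halving on $S'$ with budget $Jn$ and output its answer. Otherwise, for $k=0,\dots,J-1$, run a race on $S'$ with $\beta_k=n/(32h_k)$, where $h_k=2^kh/\gamma$. Output the winner of the first race that finishes, or any arm if none does.

Running the races from the most demanding confidence level to the least is the idea of Balagopalan et al. [11].

## 4 Main results

For $\rho\le1/(32\sqrt d)$ and $1\le\gamma<\infty$, define
$$\Lambda=\min\Big\{\frac Kd,\ \frac{\ln\gamma}{\ln(1/(\rho\sqrt d))}\Big\},\qquad \Psi=1+\ln\min\{\gamma,d\}+\Lambda,$$
with $\Lambda=0$ when $\rho=0$.

### 4.1 Upper bound

**Theorem 2.** *Let $\rho\le1/(32\sqrt d)$ and $1\le\gamma<\infty$, and suppose that $n\ge3d$ in (1). Algorithm 1 uses at most $T$ pulls. On every $\rho$-linear instance with $H\le h$,*
$$\delta_T(\nu)\le2dT\exp\Big(-\frac{n}{128\max\{H,h/\gamma\}}\Big).$$

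The proof is in Appendix A. To interpret the bound, note that $E_{R-1}>D_-/4$ implies
$$R\le3+\tfrac12\log_2\frac{\gamma K}d,\qquad L\le2+\frac{\ln\gamma}{2\ln(1/\tau)}.$$
Moreover, $\ln(1/\tau)\ge\frac15\ln(1/(\rho\sqrt d))$. The denominator in (1) is therefore $O(\Psi)$. For large $T$, the error on $\mathcal E_\rho(h,\gamma)$ is $\exp(-\Omega(T/(\Psi H)))$.

### 4.2 Comparisons to other algorithms

**Comparison to OD-LinBAI [1].** At $\rho=0$ we have $\Psi=O(\log d)$, which recovers the order of its exponent. At $\gamma=1$, Theorem 2 gives error $\exp(-\Omega(T/h))$ for all instances with $H\le h$. Yang and Tan asked whether this rate is attainable. For exactly linear instances, this needs only one G-optimal phase followed by a known-hardness algorithm. Theorem 2 shows that the rate persists up to $\rho=1/(32\sqrt d)$.

**Comparison to the conversion in [11].** Suppose that we know only $H\ge1$. No useful bound is at stake when $H>T$, so we may take $h=\gamma=T$. At budget $T$, the price is then
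$$O\Big(\log d+\min\Big\{\frac Kd,\frac{\log T}{\log(1/(\rho\sqrt d))}\Big\}\Big).$$
The general conversion loses a factor $\log T$, however small $\rho$ is. Theorem 3 below, with $h=\gamma=\sqrt T$, shows that our dependence on $T$ is necessary.

### 4.3 Lower bounds

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $K\ge d\ge2$, $0\le\rho\le1/(32\sqrt d)$, $1\le\gamma<\infty$ and $h>0$, there is a set of arm vectors on which every algorithm, at every budget $T$, satisfies*
$$\delta_T(\nu)\ge\frac14\exp\Big(-\frac{CT}{\Psi\,H(\nu)}\Big)$$
*for some $\nu\in\mathcal E_\rho(h,\gamma)$ with standard Gaussian noise. Moreover, $P(K,d,\rho,\gamma)\ge\Psi/C$.*

The proof is in Appendix B. Theorems 2 and 3 together give
$$P(K,d,\rho,\gamma)=\Theta(\Psi).$$
In this range of $\rho$, a price of $O(\log d)$ is therefore attainable exactly when
$$K=O(d\log d)\qquad\text{or}\qquad \log\frac1{\rho\sqrt d}=\Omega\Big(\frac{\log\gamma}{\log d}\Big).$$
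The restriction on $\rho$ is necessary up to a constant factor (Remark 1 in Appendix B).

Without a lower bound on the hardness, we can identify the leading constant.

**Theorem 4.** *For all $K\ge d\ge2$ and every $\rho\in(0,1)$,*
$$2\sum_{j=2}^K\frac1{\min\{j,d\}}\ \le\ P(K,d,\rho,\infty)\ \le\ 2+2\sum_{j=2}^K\frac{j}{(j-1)\min\{j,d\}}.$$
*Hence $P(K,d,\rho,\infty)=(2+o(1))(K/d+\ln d)$ as $K\to\infty$, uniformly in $d$ and $\rho$. The upper bound is attained by an algorithm that uses only $T$, $K$ and $d$.*

The proof is in Appendix C. Theorem 4 concerns error exponents. By Section 4.2, for small $\rho$ and $H\ge1$ the loss grows at most logarithmically with $T$. The full factor $K/d$ then appears only at budgets exponential in $K/d$.

## 5 A hard instance

The instances behind Theorem 4 come from polynomial regression on geometrically spaced doses. Fix $\lambda\ge M\ge3$ and let
$$x_i=\lambda^{i-K},\qquad a(i)=(x_i,x_i^2,\dots,x_i^d).$$
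These vectors span $\mathbb R^d$ by the Vandermonde determinant. The base instance $\nu_0$ is linear, with $p_0(i)=-x_i^2$, so its best arm is arm 1. For $2\le j\le K$, define linear scores $s_j$ and an instance $\nu_j$ by
$$s_j(i)=Mx_jx_i-x_i^2,\qquad p_j(i)=\begin{cases}s_j(i),&i\le j,\\ -x_i^2,&i>j.\end{cases}\tag{2}$$
The best arm of $\nu_j$ is $j$.

If the means were exactly $s_j$, the largest dose would distinguish every alternative from $\nu_0$. This is why a single design suffices in [1]. At a dose $i>j$, however, the signal $Mx_jx_i$ is at most a fraction $M/\lambda$ of the gap, so a small relative error erases it. At a dose $i<j$, the signal is at most a fraction $1/\lambda$ of the signal at $j$. Each arm therefore needs its own share of the budget.

For large $\lambda$, these instances are also close to linear in two other senses.

- **Every comparison is almost exact.** If $k<i$ and $i>j$, then $p_j(k)-p_j(i)\ge x_i^2/2$, while $s_j-p_j$ lies in $[0,Mx_i^2/\lambda]$ at both arms. Hence $s_j$ predicts every difference of two means with relative error at most $2M/\lambda$. For $\lambda>2M$, it ranks all arms correctly.
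- **Only the features are rounded.** For $i>j$, multiply the second coordinate of $a(i)$ by $1+Mx_j/x_i\le1+M/\lambda$. Then $\nu_j$ becomes exactly linear. So the lower bound also applies to linear bandits whose arm vectors are known to any fixed relative precision.

## 6 Conclusions and Future Work

The $K$-free error exponent of Yang and Tan requires either exact linearity or some knowledge of the hardness. For $\rho\le1/(32\sqrt d)$, the quantity $\Psi$ describes the trade-off between the two up to absolute constants.

As in [1], our lower bounds concern worst-case arm sets. It remains to characterize the price for a given arm set. We also leave open its exact order for finite $\gamma$ and $\rho\gg1/\sqrt d$.

## A Proof of Theorem 2

Fix a $\rho$-linear instance with parameter $\theta$ and $H\le h$. Put
$$g=\max\{H,h/\gamma\},\qquad D=\sqrt{d/g},\qquad\varepsilon=\exp\Big(-\frac n{128g}\Big).$$
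Then $D_-\le D\le D_+$ and $\Delta_d\ge D$. In particular, fewer than $d$ arms, counting $i^*$, have gap below $D$.

**Lemma 1.** *Algorithm 1 uses at most $T$ pulls.*

*Proof.* Suppose that screening is run, so that $L\le K/d$. Phase 0 uses at most $n+K$ pulls, and phase $r\ge1$ uses at most $m_r+K$. Since $\tau\le1/2$, the values $m_r$ of the coarse phases sum to at most $4n/3$. Merging uses at most $Ln+K$ pulls because $|S|\le Ld$. Selection uses at most $Jn$. The total is at most $(2L+J+3)n+K(R+2)\le T$.

If screening is skipped, the total is at most $(K/d+J)n+K\le T$. ∎

**Lemma 2.** *$\Pr[i^*\notin S]\le2K(R+1)\varepsilon$.*

*Proof.* We may assume that screening is run. In phase 0, all estimates are within $E_0$ of the true means, except with probability at most $2K\exp(-n\gamma/(2h))\le2K\varepsilon$.

Consider a phase $r\ge1$ and condition on the past. For $i\in A_{r-1}$ and $k$ in the support of $\pi$, put $\alpha_{ik}=\pi(k)a(i)^\top V^+a(k)$. Theorem 1 and the Cauchy–Schwarz inequality give
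$$\sum_k\alpha_{ik}a(k)=a(i),\qquad\sum_k\frac{\alpha_{ik}^2}{\pi(k)}=a(i)^\top V^+a(i)\le d,\qquad\sum_k|\alpha_{ik}|\le\sqrt d.$$
Writing $b(i)=p(i)-\langle\theta,a(i)\rangle$, we obtain
$$\hat p_r(i)-p(i)=\sum_k\alpha_{ik}b(k)-b(i)+Z_r(i),\tag{3}$$
where $Z_r(i)$ is centered and subgaussian with variance proxy at most $d/m_r$. Hence
$$|Z_r(i)|\le\max\{E_r/2,\ D/8\}\qquad\text{for all }i\in A_{r-1},\tag{4}$$
except with probability at most $2K\varepsilon$. Indeed, in a fine phase the tail exponent is at least $nD^2/(128d)=n/(128g)$. In a coarse phase it is at least $m_rE_r^2/(8d)=nD_+^2/(128d)$, which is no smaller.

Assume that the phase-0 bound holds and that (4) holds in all phases. Let $r^*$ be the first $r\ge1$ with $E_r\le D/4$. Then $r^*\le R$, and phase $r^*$ is fine.

If $i^*\in A_{r-1}$ and all errors in phase $r$ are at most $E_r$, the elimination rule ensures that
$$i^*\in A_r\qquad\text{and}\qquad\max_{i\in A_r}\Delta(i)\le4E_r.\tag{5}$$
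So (5) holds for $r=0$. If it holds for $r-1$, the bias in (3) is at most
$$(1+\sqrt d)\,\rho\cdot4E_{r-1}\le8\rho\sqrt d\,E_{r-1}=E_r/2.$$
For $1\le r<r^*$, the right side of (4) equals $E_r/2$. By induction, (5) holds for all $r<r^*$.

In phase $r^*$, the bias and the noise are each at most $D/8$. Any arm whose estimate is at least that of $i^*$ therefore has gap at most $D/2$. There are fewer than $d$ such arms, so $i^*$ is added to $S$. ∎

**Lemma 3.** *Given $i^*\in S$, the output is wrong with probability at most $(K+2dnJ)\varepsilon$.*

*Proof.* If merging discards $i^*$, some arm with gap at least $D$ has an empirical mean at least as large as that of $i^*$. This has probability at most $K\exp(-nD^2/(4d))\le K\varepsilon$.

Now suppose that $i^*\in S'$ and $|S'|\ge2$. The sorted gaps within $S'$ are at least $\Delta_1,\dots,\Delta_{|S'|}$, so their inverse squares sum to at most $H$. If $\gamma\ge d$, Proposition 1 and $n\ge3d$ bound the selection error by
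$$(4+3\log_2d)e^{-n/(32H)}\le2dnJ\varepsilon.$$

Suppose that $\gamma<d$. Let $G_k$ be the event that, for every $i\in S'$ and $t\le n$, the average of the first $t$ samples of arm $i$ available to race $k$ is within $\sqrt{\beta_k/t}$ of $p(i)$. Then $\Pr[G_k^c]\le2dn\,e^{-\beta_k/2}$.

On $G_k$, the race never drops $i^*$. It drops any other arm $i$ by round $\lfloor16\beta_k/\Delta(i)^2\rfloor+1$, if it runs that long. If also $h_k\ge H$, it therefore finishes within $16\beta_kH+d\le n/2+d\le n$ pulls.

Let $k^*$ be the first index with $h_k\ge g$. It exists because $h_{J-1}\ge h$, and it satisfies $h_{k^*}\le2g$. Thus $e^{-\beta_k/2}\le\varepsilon$ for all $k\le k^*$. On $G_0\cap\dots\cap G_{k^*}$, one of these races finishes, and its winner is $i^*$. A union bound completes the proof. ∎

*Proof of Theorem 2.* Lemma 1 gives the budget bound. By Lemmas 2 and 3, the error probability is at most $(2K(R+2)+2dnJ)\varepsilon$. This is at most $2dT\varepsilon$, since $K(R+2)+nJ\le T$. ∎

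## B Proof of Theorem 3

All instances in this appendix have standard Gaussian noise. We first reduce the lower bound to the construction of a weighted family of alternatives.

**Lemma 4.** *Let $\nu_0$ be an instance, and let $(\nu_j)$ be finitely many instances on the same arms whose best arms differ from that of $\nu_0$. Suppose that weights $w_j>0$ satisfy*
$$\sum_jw_j\,(p_j(i)-p_0(i))^2\le2\qquad\text{for every arm }i,\tag{6}$$
*and put $Q=\sum_jw_j/H(\nu_j)$.*

*(a) For every algorithm and every $T$, one of these instances, possibly $\nu_0$, satisfies $\delta_T(\nu)\ge\frac14\exp(-2T/(QH(\nu)))$.*

*(b) If all these instances belong to $\mathcal E_\rho(h,\gamma)$, then $P(K,d,\rho,\gamma)\ge Q$.*

*Proof.* Let $T_i$ be the expected number of pulls of arm $i$ under $\nu_0$. By the divergence decomposition [19, Lemma 15.1], the relative entropy of the history under $\nu_0$ with respect to $\nu_j$ is
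$$\mathrm{KL}_j=\tfrac12\sum_iT_i(p_j(i)-p_0(i))^2.$$
Condition (6) gives $\sum_jw_j\mathrm{KL}_j\le T=\sum_jw_jT/(QH(\nu_j))$. So some $j$ has $\mathrm{KL}_j\le T/(QH(\nu_j))$.

Apply the data-processing inequality to the event that the output is the best arm of $\nu_0$. Since the binary relative entropy satisfies $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$, we get
$$(1-\delta_T(\nu_0))\ln\frac1{\delta_T(\nu_j)}\le\frac T{QH(\nu_j)}+\ln2.\tag{7}$$
For (a), take $\nu_0$ if $\delta_T(\nu_0)>1/2$, and take $\nu_j$ otherwise. For (b), any algorithm with a finite price has $\delta_T(\nu_0)\to0$, and some fixed $j$ satisfies (7) for infinitely many $T$. ∎

Multiplying all means by $c>0$ and all weights by $c^{-2}$ preserves (6), $Q$ and $\rho$-linearity. A $\rho$-linear family can therefore be placed in $\mathcal E_\rho(h,\gamma)$ whenever its hardnesses lie within a factor $\gamma$ of each other.

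The example of Section 5 has one arm per scale, and its doses must be a factor of order $1/\rho$ apart. To match Theorem 2, we need $\Theta(d)$ arms per scale and a ratio of order $1/(\rho\sqrt d)$. The following vectors provide both.

**Lemma 5.** *There are an integer $q$ with $d/6\le q\le d-1$ and unit vectors $u_{\ell,b}\in\mathbb R^{d-1}$, indexed by $\ell\ge1$ and $b\in[q]$, with the following properties. For each $\ell$, the $q$ vectors are orthonormal. For $\ell\ne\ell'$,*
$$|\langle u_{\ell,b},u_{\ell',b'}\rangle|\le\sqrt{|\ell-\ell'|/q}.$$

*Proof.* If $d\le6$, take $q=1$ and let all the vectors be equal. Otherwise let $q\ge3$ be the largest prime not exceeding $(d-1)/2$. Bertrand's postulate gives $q>d/4$. Use the mutually unbiased bases [20]
$$u_{\ell,b}=q^{-1/2}\big(e^{2\pi\mathrm i(\ell x^2+bx)/q}\big)_{x\in\mathbb Z_q}\in\mathbb C^q\cong\mathbb R^{2q}\subseteq\mathbb R^{d-1}.$$
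The real inner product is the real part of the complex one. For fixed $\ell$, these vectors are orthonormal. If $\ell\not\equiv\ell'\pmod q$, the complex inner product is a normalized quadratic Gauss sum and has modulus $q^{-1/2}$. In the remaining case $|\ell-\ell'|\ge q$, and the claimed bound is trivial. ∎

**Lemma 6.** *Let $0<\rho\le1/(32\sqrt d)$ and $\lambda=8/(\rho\sqrt d)$, and let $N$ be an integer with $1\le N\le K/d-2$. There is a $\rho$-linear family as in Lemma 4 with $Q\ge N/54$, whose hardnesses lie within a factor $\lambda^{4N}$.*

*Proof.* **Arms.** Take one zero vector and the $Nq$ vectors
$$a(\ell,b)=(\lambda^\ell u_{\ell,b},\ \lambda^{2\ell}),\qquad\ell\in[N],\ b\in[q].$$
Call $\ell$ the level of arm $(\ell,b)$. At least $d$ arms remain. Give these filler arms vectors $(v,W)$, with $\|v\|\le1$ and $W=3\lambda^{2N}/\rho$, chosen to span $\mathbb R^d$.

**Instances.** The instance $\nu_0$ is linear with parameter $(0,-1)$, so its best arm is the zero arm. For $j=(\ell,b)$, put $\theta_j=(3\lambda^\ell u_j,-1)$. For an arm $i$ of level $\ell'$,
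$$\langle\theta_j,a(i)\rangle=p_0(i)+3\lambda^{\ell+\ell'}\langle u_j,u_i\rangle.$$
Define $p_j(i)=\langle\theta_j,a(i)\rangle$ on the levels $\ell'\le\ell$, and $p_j(i)=p_0(i)$ on all other arms.

Arm $j$ has mean $2\lambda^{2\ell}$. Arms on lower levels have means at most $3\lambda^{2\ell-1}\le\lambda^{2\ell}$, and all other means are nonpositive. So $j$ is the best arm of $\nu_j$, and all other gaps are at least $\lambda^{2\ell}$.

**Model error.** The error vanishes on the zero arm and on levels up to $\ell$. An arm of level $\ell'=\ell+k$ with $k\ge1$ has gap at least $\lambda^{2\ell'}$. By Lemma 5, its error is at most
$$3\lambda^{2\ell'}\lambda^{-k}\sqrt{k/q}\le\frac{3\lambda^{2\ell'}}{\lambda\sqrt q}\le\frac{3\sqrt6}8\,\rho\lambda^{2\ell'}\le\rho\lambda^{2\ell'}.$$
A filler arm has gap at least $W$ and error at most $3\lambda^N\le\rho W$. Hence $\nu_j$ is $\rho$-linear.

**Hardness.** Under $\nu_j$, the zero arm and the other $q-1$ arms of level $\ell$ have gaps at most $3\lambda^{2\ell}$. Since $d/6\le q\le d-1$,
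$$\frac d{54}\lambda^{-4\ell}\le H(\nu_j)\le d\lambda^{-4\ell}.$$
The same bounds hold for $\nu_0$ with $\ell=1$. All hardnesses thus lie within a factor $54\lambda^{4(N-1)}\le\lambda^{4N}$.

**Weights.** For $j=(\ell,b)$, put $w_j=\lambda^{-4\ell}/9$. For an arm $i$ of level $\ell'$, Bessel's inequality gives
$$\sum_jw_j(p_j(i)-p_0(i))^2=\sum_{\ell=\ell'}^N\lambda^{-2(\ell-\ell')}\sum_{b}\langle u_{\ell,b},u_i\rangle^2\le\frac1{1-\lambda^{-2}}\le2.$$
The sum is zero at all other arms. Hence (6) holds, and $Q\ge Nq/(9d)\ge N/54$. ∎

*Proof of Theorem 3.* By Lemma 4 and rescaling, it suffices to find a $\rho$-linear family with $Q=\Omega(\Psi)$ whose hardnesses lie within a factor $\gamma$. We give one family for each term of $\Psi$.

*The constant term.* Use the arms $e_1,\dots,e_d$ and $K-d$ zero vectors, with $p_0(i)=d+1-i$ for $i\le d$. Then $2\le H(\nu_0)\le3$. Swapping the first two means gives an alternative of the same hardness. With weight 2, we obtain $Q\ge2/3$.

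*The logarithmic term, for $\gamma\ge16$.* This is the construction of [4]. Keep the same $\nu_0$ and put $k=\min\{d,\lfloor\sqrt\gamma/2\rfloor\}\ge2$. For $2\le j\le k$, let $\nu_j$ raise the mean of arm $j$ by $2j$. Every other arm $i\le d$ then has gap $i+j$, and the zero arms have larger gaps. Hence
$$\frac2{(j+1)^2}\le H(\nu_j)\le\frac2j.$$
All hardnesses lie within a factor $\frac32(k+1)^2\le4k^2\le\gamma$. The weights $w_j=1/(2j^2)$ satisfy (6) and give
$$Q\ge\sum_{j=2}^k\frac1{4j}=\Omega(\ln\min\{\gamma,d\}).$$

*The term $\Lambda$, for $\Lambda\ge48$.* Apply Lemma 6 with
$$N=\Big\lfloor\min\Big\{\frac Kd-2,\ \frac{\ln\gamma}{4\ln\lambda}\Big\}\Big\rfloor.$$
Since $\ln\lambda\le2\ln(1/(\rho\sqrt d))$, we have $N\ge\Lambda/8-3\ge\Lambda/16$. Thus $Q=\Omega(\Lambda)$, and $\lambda^{4N}\le\gamma$.

If $\gamma<16$ or $\Lambda<48$, the corresponding term is bounded and the first family covers it. The family with the largest $Q$ therefore has $Q=\Omega(\Psi)$. ∎

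**Remark 1** (larger $\rho$). Let $d\ge7$ and $\rho\ge2/\sqrt d$. Use the arms and base instance of Lemma 6 with $\lambda=1$ and $N\le q$. Let $\nu_j$ raise the mean of arm $j$ from $-1$ to $1$ and change nothing else. Distinct vectors $u_i$ now have inner products of absolute value at most $q^{-1/2}\le\rho$, so the parameter $(2u_j,-1)$ shows that $\nu_j$ is $\rho$-linear.

Each sorted gap grows by a factor between 1 and 2, and the weights $w_j=1/2$ give $Q\ge N/8$. Hence $P(K,d,\rho,4)=\Omega(\min\{K/d,d\})$, and Theorem 2 cannot extend to this range. This is the obstruction from nearly orthogonal vectors used in [12].

## C Proof of Theorem 4

**Lower bound.** Use the instances (2) with standard Gaussian noise and $\lambda\ge M/\rho$. Under $\nu_j$, arm $j$ has mean $(M-1)x_j^2$. An arm $i<j$ has mean at most $Mx_j^2/\lambda\le x_j^2$, so its gap is at least $(M-2)x_j^2$. An arm $i>j$ has gap $(M-1)x_j^2+x_i^2$ and model error $Mx_jx_i\le\rho x_i^2$. Hence $\nu_j$ is $\rho$-linear.

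The same gap bounds give
$$x_j^4H(\nu_j)\le\frac{\min\{j,d\}}{(M-2)^2}+\frac K{\lambda^4}.$$
For $j\ge d$, this holds because every positive gap is at least $(M-2)x_j^2$. For $j<d$, it follows from $H\le\Delta_2^{-2}+\sum_{i\ne j}\Delta(i)^{-2}$.

Next, $(p_j(i)-p_0(i))^2$ equals $M^2x_j^4\lambda^{-2(j-i)}$ for $i\le j$ and is zero for $i>j$. The weights $w_j=2(1-\lambda^{-2})/(M^2x_j^4)$ therefore satisfy (6). Lemma 4(b) gives
$$P(K,d,\rho,\infty)\ge\sum_{j=2}^K\frac{2(1-\lambda^{-2})}{M^2\big(\min\{j,d\}/(M-2)^2+K\lambda^{-4}\big)}.$$
Letting $\lambda\to\infty$ and then $M\to\infty$ proves the lower bound.

**Upper bound.** We run Successive Rejects [2] with a modified schedule. For $T>K$ and $2\le j\le K$, put
$$c_j=\frac j{(j-1)\min\{j,d\}},\qquad\Gamma=1+\sum_{j=2}^Kc_j,\qquad n_j=\Big\lceil\frac{c_j(T-K)}\Gamma\Big\rceil.$$
The sequence $c_j$ is nonincreasing and $c_2=1$. For $j=K,K-1,\dots,2$, bring each of the $j$ remaining arms to $n_j$ pulls and discard the one with the smallest empirical mean. This uses $n_2+\sum_{j=2}^Kn_j\le T$ pulls.

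Fix a set $B$ of $j$ arms that contains $i^*$, and let $\bar\Delta$ be the average gap of its other arms. Jensen's inequality and the monotonicity of $\Delta_i^{-2}$ give
$$\bar\Delta^{-2}\le\frac1{j-1}\sum_{i=2}^j\Delta_i^{-2}\le\frac H{\min\{j,d\}}.$$
If $i^*$ is discarded from $B$, the mean of its first $n_j$ samples is at most the average of the corresponding means of the other arms in $B$. The difference of these two quantities has expectation $\bar\Delta$ and variance proxy $j/((j-1)n_j)$. So this event has probability at most
$$\exp\Big(-\frac{n_j(j-1)\min\{j,d\}}{2jH}\Big)\le\exp\Big(-\frac{T-K}{2\Gamma H}\Big).$$
A union bound over $B$ gives $\delta_T(\nu)\le2^K\exp(-(T-K)/(2\Gamma H))$ on every instance. Hence $P(K,d,\rho,\infty)\le2\Gamma$.

**Asymptotics.** The lower bound equals $2(K/d+\ln d)+O(1)$, and the two bounds differ by at most $4+2(1+\ln K)/d$. Since $K/d+\ln d\ge\max\{K/d,\ln K\}$, both error terms are $o(K/d+\ln d)$ as $K\to\infty$, uniformly in $d$ and $\rho$. ∎
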